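# Finding the Terms Is Harder than Finding the Program

Claude

*Autonomous unpublished manuscript*

## Abstract

A solver based on synthesis through unification (STUN) first finds terms that cover the examples and then joins them with conditions. Ji, Xia, Xiong and Hu showed that both steps can be given an Occam guarantee, but their term solver takes exponential time. We ask whether the terms can be harder to find than the program, and show that in conditional linear integer arithmetic (CLIA) they are.

Consider $n$ examples of the maximum of two linear terms over $d$ Boolean inputs, where $n$ is an arbitrarily large polynomial in $d$. We prove that it is NP-hard, under randomized reductions, to find even one linear term covering more than $2d^2$ of them. Hence no STUN solver is both polynomial-time and Occam unless NP = RP.

We also give a deterministic polynomial-time Occam solver for all programs that branch once on a comparison. It extends to any fixed number of leaves when no example is covered by two of them. This solver never finds the terms. It returns a CLIA program in which `if` may occur inside sums.

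## 1 Introduction

In programming by example (PBE), a solver receives input-output examples of an unknown target program and returns a program consistent with them. The result is guaranteed to generalize if the solver is an *Occam solver*: its output has size polynomial in that of the target and sublinear in the number of examples [5].

Ji et al. [12] applied this principle to STUN [3]. A STUN solver runs a *term solver*, which finds branch-free terms that jointly cover the examples, and then a *unifier*, which decides where each term applies. Their solver *PolyGen* has an Occam guarantee for both steps. To find one of $k$ terms, it draws batches of examples until a whole batch belongs to that term. The number of draws is exponential in the batch size, even for $k=2$.

This raises a question about the framework. Finding the terms is meant to be an easier subproblem of finding the program. *Can it be a harder one?*

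We show that it can, already for

$$\texttt{if } t_0\le t_1 \texttt{ then } t_1 \texttt{ else } t_0,$$

where $t_0,t_1$ are linear terms. Once the two terms are known, unification is trivial. Finding them is intractable, and so is finding any substitute set that an Occam guarantee would allow. Yet a small consistent program can be computed in polynomial time, using the same operators, if conditionals may be nested inside arithmetic.

Our contributions are as follows.

- We prove that it is NP-hard, under randomized reductions, to distinguish examples covered by two linear terms from examples that need $n^{1-\varepsilon}$ terms. This gap is optimal up to $\varepsilon$, and holds for Boolean inputs (Section 5).
- We deduce that no polynomial-time STUN solver generalizes on CLIA unless NP = RP, whether it receives random examples or counterexamples (Section 5).
- We give polynomial-time solvers for both settings. They handle a class of possibly discontinuous programs that includes all our hard instances (Section 6).

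All results concern worst-case complexity. Proofs are in the Appendix.

## 2 Related Work

**Hardness of fitting linear terms.** Deciding whether two linear terms suffice is NP-hard. This is known for mixed linear regression [21], piecewise affine identification [14] and hyperplane cover [22]. These results separate two terms from three. An Occam solver may return $\mathrm{poly}(d)\,n^\beta$ terms, so they do not constrain it.

Feige and Reichman [10] showed that the largest feasible subsystem of $n$ rational linear equations is hard to approximate within $n^{1-\varepsilon}$. Their theorem has no promise that a bounded number of solutions cover all equations. We obtain the same gap under the promise that two do. We know of no earlier polynomial gap for a constant number of terms. The lower bound in [12] concerns unifiers, and its terms are constants.

**The role of the output language.** Pitt and Valiant [19] showed that two-term DNF formulas are hard to learn as such, but easy to learn as CNF formulas. That hardness disappears when polynomially many DNF terms are allowed [6]. Ours persists for every polynomial.

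**Algebraic identification.** Examples of terms $t_1,\dots,t_k$ are zeros of $\prod_i(y-t_i(x))$. This observation underlies the work of Ar et al. [23] and Vidal et al. [20], who interpolate such a polynomial and recover its factors. Recovery needs sufficiently varied data. We use the same polynomial but never factor it. The exact algorithm of Lauer [14] takes time exponential in $d$.

**Techniques.** Our reduction starts from the low-error PCP of Dinur et al. [7], in the form stated in [8]. Replacing assignments by linear maps on monomials and list-decoding them is an established method; see [9, 13]. We amplify the gap with Ambainis's sortedness function [4]. Its iterates have much smaller degree than minimum certificate size, as exploited by O'Donnell et al. [18]. Using such a gap to keep a dimension small goes back to Nisan and Wigderson [17].

## 3 Motivating Example and Approach Overview

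### 3.1 Predicting without the terms

Consider the target

$$\texttt{if } x_1\ge x_2 \texttt{ then } x_1+1 \texttt{ else } x_3 .$$

Every example $(x,y)$ is a zero of $(y-x_1-1)(y-x_3)$. Linear algebra finds the space of all quadratics that vanish on the examples. In high dimension this space can be large, and it does not reveal which of its members factor.

For prediction, that does not matter. At a new input $x$, any common root $y$ of the space is a root of the hidden product. It is therefore $x_1+1$ or $x_3$.

It remains to choose between two distinct candidates $y,y'$. The polynomial

$$(2x_1-2x_2+1)(x_1+1-x_3)(y-y')$$

is positive exactly when $y$ is the correct one. We do not know this polynomial either, but linear programming finds one with the same signs on the examples.

### 3.2 Hiding the terms

The reduction treats the coefficients of a term as proposed values for the low-degree monomials of a constraint system. Each example encodes a polynomial $Z$ that is Boolean on every solution. One intended term covers the example when $Z=0$, and the other covers it when $Z=1$.

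For an unsatisfiable formula of length $N$, a dishonest term should rarely be able to claim either value. A PCP makes this probability polynomially small in $N$, but we need it below every fixed power of $1/d$. Ordinary repetition does not achieve this with two terms, because the dimension grows as fast as the error falls.

We instead combine four tests by a quadratic Boolean function that any two of its arguments can control. A dishonest term must then defeat three of the four tests. After $h$ levels, the error is $N^{-3^h}$ and the dimension is only $N^{O(h2^h)}$.

## 4 Flat and Nested Programs

### 4.1 Preliminaries: CLIA

There are $d$ inputs. Each ranges over a fixed finite interval of integers containing $0$ and $1$. A *term* is an affine function with integer coefficients. A function $t$ *covers* an example $(x,y)$ if $t(x)=y$.

**Definition 4.1.** A *flat program* is a term, or has the form `if c then p else p'`. Here $p,p'$ are flat, and $c$ is a Boolean combination of comparisons ($<,\le,=$) between terms. *Nested programs* are generated by

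$$e ::= x_i \mid a \mid a\cdot e \mid e+e \mid \texttt{if } c \texttt{ then } e \texttt{ else } e,$$

where $a$ is an integer constant and $c$ is a Boolean combination of comparisons between nested programs.

Flat programs form the CLIA domain of [12], and they are what a STUN solver returns. Nested programs express the same functions, since conditionals can be moved outward. Neither language has products of variables or shared subexpressions.

The size of a program is its length in bits, with constants written in binary. This convention matters for the lower bound. If coefficients were polynomially bounded, the target would take only polynomially many values, and constant terms would cover its examples.

### 4.2 Occam solvers

**Definition 4.2.** Let $\alpha\ge1$ and $0\le\beta<1$. A solver is *$(\alpha,\beta)$-Occam* for a class of targets if the following holds. Given $n$ examples of a target of size $s$, with probability at least $3/4$ it returns a consistent program of size $O((d+s)^\alpha n^\beta)$.

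An *Occam term solver* instead returns a set of terms that covers the examples and whose total size obeys this bound.

Ji et al. use $s$ in place of $d+s$ and require a tail bound on the size. Their condition implies ours, so our lower bounds apply to it. Our algorithm is deterministic, and meets their condition when the target mentions all its inputs.

## 5 Hardness of Term Solving

### 5.1 Overview

**Theorem 5.1.** For every constant $a$, there is a randomized polynomial-time reduction from 3-SAT to lists of $n\ge d^a$ examples with inputs in $\{0,1\}^d$, such that:

1. If the formula is satisfiable, the examples are always generated by $\max(t_0,t_1)$ for two terms with coefficients of absolute value at most $2^d$.
2. If it is unsatisfiable, then with probability $1-o(1)$ no affine function, even with real coefficients, covers more than $2d^2$ examples.

The dimension $d$ tends to infinity with the length of the formula.

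For large $a$, a cover in the second case needs $n^{1-\varepsilon}$ terms. Since $n$ constants always suffice, this is essentially the largest possible gap.

We use the following known theorem.

**Theorem 5.2** ([7]; [8, Corollary 1.6] with $\varepsilon=1/2$). A 3-CNF formula of length $N$ can be transformed in polynomial time into a list of constraints, each on at most $q=O(\sqrt{\log N})$ variables over an alphabet of size $2^{O(\sqrt{\log N})}$. If the formula is satisfiable, some assignment satisfies all constraints. Otherwise, every assignment satisfies at most an $N^{-2}$ fraction.

The cited statement has inverse-polynomial error. A constant number of independent repetitions gives $N^{-2}$.

### 5.2 Tests

Fix a constant $h\ge1$ and put $D=(h+6)2^{h-1}$. Throughout, $N$ is sufficiently large in terms of $h$.

An *answer* to a constraint $C$ is a satisfying assignment $\sigma$ to its variables. Introduce an indeterminate $X_{C,\sigma}$ for every constraint and answer. There are fewer than $N^c$ indeterminates, for an integer constant $c$ independent of $h$. The *axioms* are the polynomials

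- $\sum_\sigma X_{C,\sigma}-1$, for each $C$;
- $X_{C,\sigma}X_{C',\sigma'}$, whenever $\sigma$ and $\sigma'$ disagree on a variable (allowing $C=C'$).

Let $A$ be the additive group of integer polynomials of degree at most $D$. Let $\mathcal J\subseteq A$ consist of all products of a monomial and an axiom that have degree at most $D$.

**Definition 5.3.** A *pseudo-assignment* is an additive map $E$ from $A$ to an abelian group that vanishes on $\mathcal J$ and has $E(1)\ne0$.

Evaluation at a solution is a pseudo-assignment. When there is no solution, a pseudo-assignment must use many answers to almost every constraint. Put $m=\lceil(\log_2N)^2\rceil$.

**Lemma 5.4.** Suppose the formula is unsatisfiable. Let $E$ be a pseudo-assignment, and let $G$ be a monomial of degree at most $D-2$ with $E(G)\ne0$. Call an answer $\sigma$ to $C$ *live* if $E(GX_{C,\sigma}X')\ne0$ for some indeterminate $X'$. Then all but an $m^{2q}N^{-2}$ fraction of the constraints have more than $m^2$ live answers.

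The amplification uses

$$g(z_1,z_2,z_3,z_4)=z_2+z_3-z_1z_2-z_2z_3-z_3z_4+z_1z_4 .$$

On Boolean inputs, $g$ is $0$ if the sequence is nondecreasing or nonincreasing, and $1$ otherwise. Let $F$ be the polynomial computed by a complete 4-ary tree of $g$-gates of height $h$. It has $4^h$ variables and degree at most $2^h$. Write $F^1=F$ and $F^0=1-F$.

The only *coalition* of a leaf is the leaf itself. A coalition of an inner node is the union of coalitions of two of its children. Thus a coalition of the root has $2^h$ leaves. It can force either output by a low-degree strategy.

**Lemma 5.5.** Let $S$ be a coalition of the root and let $b\in\{0,1\}$. There are integer polynomials $\pi_\zeta$, for $\zeta\in\{0,1\}^S$, in the variables outside $S$ and of degree at most $h2^{h-1}$, with the following property. At every Boolean assignment to those variables, one $\pi_\zeta$ is $1$ and the others are $0$. For that $\zeta$, setting $z_S=\zeta$ gives $F=b$.

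A random *test* $\tau$ chooses, independently for each leaf $j$, a uniform constraint $C_j$ and a uniform function $\varphi_j$ from its answers to $\{0,1\}$. Set

$$Z_j=\sum_\sigma\varphi_j(\sigma)X_{C_j,\sigma},\qquad Z^b=F^b(Z_1,\dots,Z_{4^h}).$$

Let $L^b_\tau$ be the list of products $MZ^b$, over all monomials $M$ of degree at most $D-2^h$. Evaluation at a solution always vanishes on one of $L^0_\tau$ and $L^1_\tau$. The next lemma is the core of the reduction.

**Lemma 5.6.** Suppose the formula is unsatisfiable. For every pseudo-assignment $E$ and each $b\in\{0,1\}$,

$$\Pr_\tau\big[E\text{ vanishes on }L^b_\tau\big]\le N^{-3^h}.$$

### 5.3 From tests to examples

Identify $A$ with $\mathbb Z^\mu$, where $\mu$ is the number of monomials of degree at most $D$. Put $H=N^{cD}$. Then $\mu\le H$. Every member of $\mathcal J$ or $L^b_\tau$ has $\ell_1$-norm $O(N^{c2^h})$, and hence at most $H$. Define

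$$Y=N^{3^h},\quad W=2\mu H^{2\mu},\quad \Lambda=WY^3,\quad U=Y+(|\mathcal J|+\mu)\Lambda H,\quad V=2\mu U .$$

**Algorithm 1: drawing one example.** All choices are independent.

1. Draw a test $\tau$ and a uniform $y\in\{1,\dots,Y\}$.
2. For $b=0,1$, form $v^b=y\cdot 1-\sum_P\lambda_{b,P}P\in\mathbb Z^\mu$. Here $1$ is the constant polynomial, $P$ runs through $\mathcal J$ and $L^b_\tau$, and each $\lambda_{b,P}$ is uniform in $\{1,\dots,\Lambda\}$.
3. For each of the $2\mu$ coordinates $v_i$ of $v=(v^0,v^1)$, draw a uniform $u_i\in\{U,\dots,U+V-1\}$ and set $u_i'=u_i+v_i$.
4. Return $(x,y)$, where $x$ lists the binary digits of all the $u_i$ and $u_i'$.

Since $|v_i|\le U$, each $u_i'$ lies in $\{0,\dots,V+2U-1\}$. We use $\lceil\log_2(V+2U)\rceil=O(\mu\log H)$ digits per number. Consequently,

$$\log_2Y\le d\le H^3. \tag{1}$$

Step 3 is what permits Boolean inputs. A linear function of the digits of $v_i$ need not be linear in $v_i$. Splitting $v_i$ into two shares reduces this extra freedom to linear functions modulo $1$. This is why Definition 5.3 allows arbitrary abelian groups.

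### 5.4 Properties of the reduction

**Lemma 5.7.** If the formula is satisfiable, there are terms $t_0,t_1$, with coefficients of absolute value at most $2^d$, such that every output of Algorithm 1 has $y=\max(t_0(x),t_1(x))$.

**Lemma 5.8.** If the formula is unsatisfiable, every real affine function covers the output of Algorithm 1 with probability at most $40/Y$.

Theorem 5.1 follows by drawing $Y$ examples. It has the following consequences.

**Corollary 5.9.** Unless NP = RP, none of the following exists for targets $\max(t_0,t_1)$ of size $s$:

1. A polynomial-time Occam term solver, or a polynomial-time Occam solver with flat output.
2. A $\mathrm{poly}(d+s)$-time learner from random examples that, for every input distribution, returns with probability at least $3/4$ a flat program of accuracy at least $d^{-r}$. Here $r$ is any constant.
3. A counterexample-guided solver with flat candidates that, against every counterexample oracle, reaches a correct program in total time $\mathrm{poly}(d+s)$ with probability at least $3/4$.

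## 6 Synthesis without Terms

### 6.1 Overview

Fix a constant $k$. Our solver needs only that the choice between any two terms is made by a low-degree polynomial.

**Definition 6.1.** A set of examples is *$k$-separated* if there are terms $t_1,\dots,t_k$ and integer polynomials $\gamma_{ij}=-\gamma_{ji}$ of degree at most two such that, for every example $(x,y)$:

- some $t_i$ covers it;
- $\gamma_{ij}(x)>0$ whenever $t_i(x)=y\ne t_j(x)$.

The solver is given neither the $t_i$ nor the $\gamma_{ij}$.

**Lemma 6.2.** Consider a flat program with $k$ leaves whose conditions are single comparisons. A set of its examples is $k$-separated if $k=2$, or if no example is covered by the terms of two different leaves.

### 6.2 Algorithm

**Algorithm 2: the solver.**

1. Compute an integer basis $P_1,\dots,P_r$ of the rational polynomials in $(x,y)$ of degree at most $k$ that vanish on the examples. Put $P=\sum_iP_i^2$ and $R(x)=\{y\in\mathbb Z:P(x,y)=0\}$.
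2. By linear programming, find a polynomial $Q$ of degree at most $4k$ such that
$$Q(x,y,y')\ge1\quad\text{and}\quad Q(x,y',y)\le-1$$
for every example $(x,y)$ and every $y'\in R(x)\setminus\{y\}$.
3. Return a nested program for the following rule. On input $x$, output the least $y\in R(x)$ with $Q(x,y,y')>0$ for all $y'\in R(x)\setminus\{y\}$. Output $0$ if there is none.

The rule in Step 3 multiplies numbers and finds roots, and CLIA has neither operation. However, both can be done by constant-depth threshold circuits [11]. A threshold gate is an `if` applied to a sum of conditionals, which nested programs can express directly.

### 6.3 Properties of the solver

**Lemma 6.3.** Suppose the examples are $k$-separated. Then $R(x)\subseteq\{t_1(x),\dots,t_k(x)\}$ for every input $x$, and the linear program in Step 2 is feasible.

**Theorem 6.4.** On $k$-separated examples whose outputs have at most $B$ bits, Algorithm 2 runs in polynomial time. It returns a consistent nested program of size $\mathrm{poly}(d+B)$, independently of the number of examples.

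For a target of size $s$ we have $B=\mathrm{poly}(d+s)$. The size bound is therefore an Occam bound with $\beta=0$. By [5], polynomially many random examples suffice under any distribution with $k$-separated support. A similar statement holds for counterexamples.

**Theorem 6.5.** Suppose a target of size $s$ satisfies the hypothesis of Lemma 6.2 on the whole input space. Then a counterexample-guided solver with nested candidates finds an equivalent program in total time $\mathrm{poly}(d+s)$, against every counterexample oracle.

Removing the restriction on ties for $k\ge3$ would give a polynomial-time learner for intersections of two halfspaces, which are programs with leaves $1,0,0$. The fastest known learners for that class take time exponential in $\sqrt d$ [1, 15].

Combining the two sections answers our question.

**Theorem 6.6.** The targets $\max(t_0,t_1)$ have a deterministic polynomial-time Occam solver with nested output. Unless NP = RP, they have no polynomial-time Occam term solver and no polynomial-time Occam STUN solver.

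## 7 Conclusion

Splitting synthesis into term solving and unification can turn a polynomial-time problem into an NP-hard one. One comparison and two linear terms are enough. The obstacle is the flat form of the output, so it applies to *PolyGen*, to *Eusolver* [2], and to any other solver that returns flat programs.

Our hard instances have large constants and adversarial input distributions, and our algorithm has large polynomial overhead. The results therefore do not predict performance on existing benchmarks. It remains open whether two-term targets have an Occam term solver whose running time is subexponential in $d$.

## Appendix: Proofs

### Proof of Lemma 5.4

For every constraint $C$, the first axiom gives $\sum_\sigma E(GX_{C,\sigma})=E(G)\ne0$. Choose an answer $\sigma_C$ with $E(GX_{C,\sigma_C})\ne0$. Give each variable the list of values it receives from the chosen answers.

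Call $C$ *light* if it has at most $m^2$ live answers. For any $C'$,

$$\sum_\sigma E(GX_{C,\sigma}X_{C',\sigma_{C'}})=E(GX_{C',\sigma_{C'}})\ne0 .$$

A nonzero summand gives a live answer to $C$. By the second axiom, this answer agrees with $\sigma_{C'}$ on their shared variables. Hence each variable of a light constraint has a list of size at most $m^2$.

Assign these variables independent uniform values from their lists. Each light $C$ receives $\sigma_C$ with probability at least $m^{-2q}$. By Theorem 5.2, the fraction of light constraints is at most $m^{2q}N^{-2}$. ∎

### Proof of Lemma 5.5

Any three arguments of $g$ can force either value. Setting them to $0,1,0$ in order forces $1$. The patterns `000*`, `00*1`, `0*11` and `*000` force $0$.

Complementing all four arguments preserves $g$. So, given two controlled arguments and a third with value $o$, there are values $b_1(o),b_2(o)$ for the controlled arguments that force $g=b$.

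We use induction on the height. At height $0$, take $\pi_b=1$ and $\pi_{1-b}=0$. At height $h$, the coalition occupies two children. Let $F_*$ be the polynomial of a third child, and put

$$\pi_{(\zeta_1,\zeta_2)}=\sum_{o\in\{0,1\}}F_*^{\,o}\;\pi^{1,b_1(o)}_{\zeta_1}\;\pi^{2,b_2(o)}_{\zeta_2}.$$

Here $\pi^{i,b'}$ is the strategy forcing the $i$-th controlled child to $b'$, and $F_*^1=F_*$, $F_*^0=1-F_*$. At a Boolean point, only the summand $o=F_*$ contributes, so the required property holds. The degree is at most $2^{h-1}+2(h-1)2^{h-2}=h2^{h-1}$. ∎

### Proof of Lemma 5.6

Write $\mathbf Z=(Z_1,\dots,Z_{4^h})$.

**Step 1: substitution.** Let $S$ be a possibly empty set of leaves, with an answer $\sigma_j$ to $C_j$ for each $j\in S$. Let $M$ be a monomial divisible by each $X_{C_j,\sigma_j}$. Let $p$ be an integer polynomial of degree at most $D-\deg M$. Suppose $p$ vanishes at all Boolean points with $z_j=\varphi_j(\sigma_j)$ for $j\in S$. We claim that

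$$E(M\,p(\mathbf Z))=0. \tag{2}$$

Divide $p$ by $z_j-\varphi_j(\sigma_j)$ for $j\in S$, and by $z_j^2-z_j$ for $j\notin S$. The remainder is multilinear and vanishes on the cube, so it is zero. Thus $p$ is a sum of integer-polynomial multiples of these divisors, each of degree at most $\deg p$.

Dropping the index $j$, we have

$$X_\sigma(Z-\varphi(\sigma))=\sum_{\sigma'\ne\sigma}(\varphi(\sigma')-\varphi(\sigma))X_\sigma X_{\sigma'}+\varphi(\sigma)X_\sigma\Big(\sum_{\sigma'}X_{\sigma'}-1\Big).$$

This is an integer combination of axiom multiples of degree two. Summing it over the $\sigma$ with $\varphi(\sigma)=1$ shows the same for $Z^2-Z$. Hence $M\,p(\mathbf Z)$ is an integer combination of members of $\mathcal J$, which proves (2).

**Step 2: finding a coalition.** For the analysis only, give every answer to $C_j$ a uniform colour in $\{1,\dots,m\}$, independently for each leaf $j$ and each answer. Fix a colour $\ell$.

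Consider a node of height $i$ and a monomial $G$ with $E(G)\ne0$ and $\deg G\le D-2^{i+1}$. Say that the node *extends* $G$ if there are a coalition $S$ of that node and a monomial $M$ of degree $2^{i+1}$ such that:

- $E(GM)\ne0$;
- for each $j\in S$, some answer $\sigma_j$ of colour $\ell$ at leaf $j$ has $X_{C_j,\sigma_j}$ dividing $M$.

For fixed $G$, this event depends only on the constraints and colours below the node. We show that it fails with probability at most $\rho_i$, where

$$\rho_0=m^{2q}N^{-2}+e^{-m},\qquad \rho_{i+1}=4\rho_i^3 .$$

For a leaf, apply Lemma 5.4. More than $m^2$ live answers all miss colour $\ell$ with probability at most $(1-1/m)^{m^2}\le e^{-m}$.

For a node of height $i+1$, examine its children in order. Whenever a child extends the current monomial, multiply that monomial by the resulting $M$. Stop after two successes, which together extend $G$. After one success the degree is at most $D-2^{i+1}$, so the inductive hypothesis still applies.

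Conditional on the earlier children, each examined child fails with probability at most $\rho_i$. The procedure fails only if three children fail. There are four triples, so this has probability at most $4\rho_i^3$.

Since $m^{2q}=N^{o(1)}$,

$$2\rho_h=(2\rho_0)^{3^h}\le N^{-2\cdot3^h+o(1)}.$$

Except with probability $m\rho_h$, the root extends $G=1$ for every colour. Fix constraints and colours for which this holds. The functions $\varphi_j$ are still independent and uniform.

There are at most $2^{4^h}$ coalitions. One coalition $S$ therefore serves at least $m/2^{4^h}$ colours. For each such colour $\ell$, let $M_\ell$ and $(\sigma_j^\ell)_{j\in S}$ be the monomial and answers obtained.

**Step 3: using the coalition.** Fix $\varphi_j$ for all $j\notin S$, and take the strategy of Lemma 5.5 for $S$ and $b$. The polynomials $\pi_\zeta(\mathbf Z)$ are now fixed. Applying (2) with no prescribed coordinates gives

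$$\sum_\zeta E(M_\ell\pi_\zeta(\mathbf Z))=E(M_\ell)\ne0.$$

Choose $\zeta^\ell$ whose summand is nonzero.

Suppose $\varphi_j(\sigma_j^\ell)=\zeta_j^\ell$ for all $j\in S$. The polynomial $\pi_{\zeta^\ell}(F^b-1)$ vanishes at all Boolean points with $z_S=\zeta^\ell$. Moreover, $2^{h+1}+h2^{h-1}+2^h=D$. So (2) gives

$$E\big(M_\ell\pi_{\zeta^\ell}(\mathbf Z)Z^b\big)=E\big(M_\ell\pi_{\zeta^\ell}(\mathbf Z)\big)\ne0 .$$

The polynomial on the left is an integer combination of members of $L^b_\tau$. Thus $E$ does not vanish on $L^b_\tau$.

For each $\ell$, the supposition holds with probability $2^{-2^h}$. These events are independent, because at each leaf answers of different colours are different. Altogether, $E$ vanishes on $L^b_\tau$ with probability at most

$$m\rho_h+\big(1-2^{-2^h}\big)^{m/2^{4^h}}\le N^{-2\cdot3^h+o(1)}+e^{-\Omega(\log^2N)}\le N^{-3^h}. \qquad ∎$$

### Proof of Lemma 5.7

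Take an assignment satisfying all constraints. Set $X_{C,\sigma}$ to $1$ if $\sigma$ is its restriction to $C$, and to $0$ otherwise. Let $E^*$ be evaluation at this point.

Define $t_b(x)=E^*(v^b)$. This is a sum of some of the coordinates $v_i=u_i'-u_i$. It is therefore a fixed linear term in $x$, with coefficients $0$ or $\pm2^j$ for $j<d$.

Since $E^*$ vanishes on $\mathcal J$,

$$t_b(x)=y-E^*(Z^b)\sum_M\lambda_{b,MZ^b}\,E^*(M).$$

The sum is nonnegative, and $\{E^*(Z^0),E^*(Z^1)\}=\{0,1\}$. So one term equals $y$ and the other is at most $y$. ∎

### Proof of Lemma 5.8

**Step 1: short representations.** Fix $b$, and let $\mathcal T$ be a set of tests of probability greater than $1/Y$. Put $\mathcal G=\mathcal J\cup\bigcup_{\tau\in\mathcal T}L^b_\tau$. We claim that the polynomial $1$ is an integer combination of members of $\mathcal G$ whose coefficients have absolute sum at most $W$.

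Let $\mathcal L$ be the integer span of $\mathcal G$. If $1\notin\mathcal L$, the quotient map $A\to A/\mathcal L$ is a pseudo-assignment contradicting Lemma 5.6. So $1\in\mathcal L$.

A maximal linearly independent subset of $\mathcal G$ generates a sublattice $\mathcal L_0$. Its determinant is at most $H^\mu$, and the integer lattice $\mathcal L$ has determinant at least $1$. Thus $|\mathcal L/\mathcal L_0|\le H^\mu$.

In a finite group, a shortest sum of generators representing an element has distinct partial sums. So subtracting fewer than $H^\mu$ members of $\mathcal G$ from $1$, with repetitions allowed, leaves a vector of $\mathcal L_0$. Its norm is at most $H^{\mu+1}$.

By Cramer's rule on a nonsingular minor and Hadamard's inequality, the coordinates of this vector in the chosen basis are at most $H^{2\mu}$ in absolute value. The total is at most $H^\mu+\mu H^{2\mu}\le W$, as claimed.

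**Step 2: reduction to characters.** Let $t$ be a real affine function, and write $\mathrm e(\theta)=\exp(2\pi i\theta)$. For real $z$,

$$\mathbf 1[z=0]\le\Big|\frac1Y\sum_{j=0}^{Y-1}\mathrm e(jz/Y)\Big|^2=\sum_{|j|<Y}\frac{Y-|j|}{Y^2}\,\mathrm e(jz/Y).$$

The weights sum to one, so

$$\Pr[t(x)=y]\le\frac1Y+\max_{0<|j|<Y}\big|\mathbb E\,\mathrm e\big(j(t(x)-y)/Y\big)\big|. \tag{3}$$

Fix $j$. Since $t$ is affine in the digits,

$$\mathrm e(jt(x)/Y)=\prod_{i=1}^{2\mu}f_i(u_i)f_i'(u_i').$$

Here $f_i$ and $f_i'$ have modulus one on intervals of $V$ and $V+2U$ integers, respectively. Extend them by zero, and write $\hat f(\theta)=\sum_uf(u)\mathrm e(-\theta u)$. Given $v$ and $y$, the factors are independent, and the $i$-th has mean

$$\frac1V\sum_uf_i(u)f_i'(u+v_i)=\int_0^1\frac{\hat f_i(-\theta)\hat f_i'(\theta)}{V}\,\mathrm e(\theta v_i)\,d\theta .$$

By Cauchy–Schwarz and Parseval, the fraction has $L^1$-norm at most $\sqrt{V(V+2U)}/V=(1+1/\mu)^{1/2}$. The product of the $2\mu$ norms is less than $3$. Hence the absolute value in (3) is at most

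$$3\sup_{\theta\in(\mathbb R/\mathbb Z)^{2\mu}}\big|\mathbb E\,\mathrm e(\theta\cdot v-jy/Y)\big|. \tag{4}$$

**Step 3: bounding a character.** View $\theta$ as a pair of additive maps $E_0,E_1:A\to\mathbb R/\mathbb Z$. Write $\|\cdot\|$ for the distance to the nearest integer. Given $\tau$, the expectation in (4) equals

$$\mathbb E_y\,\mathrm e\big(y(E_0(1)+E_1(1)-j/Y)\big)\cdot\prod_{b,P}\mathbb E_\lambda\,\mathrm e(-\lambda E_b(P)).$$

Suppose first that $\|E_0(1)\|$ and $\|E_1(1)\|$ are both at most $Y^{-2}$. The first factor is then within $4\pi/Y$ of $\mathbb E_y\,\mathrm e(-jy/Y)=0$.

Otherwise, choose $b$ with $\|E_b(1)\|>Y^{-2}$. Let $\mathcal T$ consist of the tests for which $\|E_b(P)\|\le1/(WY^2)$ for all $P$ in $\mathcal J$ and $L^b_\tau$. If $\Pr[\mathcal T]>1/Y$, Step 1 would give $\|E_b(1)\|\le Y^{-2}$. So $\Pr[\mathcal T]\le1/Y$.

For $\tau\notin\mathcal T$, the geometric-series bound shows that some factor has modulus at most

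$$\frac1{2\Lambda\|E_b(P)\|}\le\frac1{2Y}.$$

Averaging over $\tau$ gives at most $3/(2Y)$.

The supremum in (4) is therefore at most $4\pi/Y$. By (3), $\Pr[t(x)=y]\le(1+12\pi)/Y<40/Y$. ∎

### Proof of Theorem 5.1

Choose $h$ with $3^h\ge3acD$. This is possible because $D=(h+6)2^{h-1}$. Draw $n=Y$ independent examples by Algorithm 1. This takes polynomial time, and (1) gives $d^a\le n\le2^d$. Part 1 is Lemma 5.7.

For part 2, consider each set $I$ of at most $d+1$ indices. If an affine function covers the examples in $I$, fix one, $t_I$, depending only on those examples.

Now let $t$ be any affine function. Among the examples it covers, choose $I$ so that the vectors $(x,1)$ form a basis for the span of all their vectors. Then $t_I$ covers every example that $t$ does.

The examples outside $I$ are independent of $t_I$. By Lemma 5.8, the probability that $t_I$ covers at least $d^2$ of them is at most

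$$\binom n{d^2}(40/n)^{d^2}\le\frac{40^{d^2}}{(d^2)!}.$$

There are at most $(n+1)^{d+1}\le2^{(d+1)^2}$ sets $I$, so the union bound tends to zero. Outside this event, every affine function covers at most $d^2+d\le2d^2$ examples. ∎

### Proof of Corollary 5.9

Run the reduction. In the satisfiable case, the target has size at most $d^3$ for large $d$. Run the assumed solver with the corresponding time limit. Accept if some term in its output covers more than $2d^2$ of the $n$ examples. An unsatisfiable formula is accepted with probability $o(1)$.

For a satisfiable formula, each of the following holds with probability at least $3/4$.

1. Given the distinct examples, the solver returns $O(d^{3\alpha}n^\beta)$ terms. One covers $\Omega(n^{1-\beta}/d^{3\alpha})$ examples.
2. Given uniform samples from the list, the learner returns $\mathrm{poly}(d)$ terms that together cover $nd^{-r}$ examples.
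3. Supply counterexamples from the list until a candidate is consistent with all of it. This happens within the time limit, so that candidate has $\mathrm{poly}(d)$ terms.

For sufficiently large $a$, each case yields a term covering more than $2d^2$ examples. Thus NP ⊆ BPP, which implies NP = RP by self-reducibility of SAT. ∎

### Proof of Lemma 6.2

For an integer $z$, the comparisons $z\ge0$, $z>0$ and $z=0$ hold exactly when $2z+1$, $2z-1$ and $1-2z^2$, respectively, are positive. None of these expressions can be zero.

For leaves $i\ne j$, let $\gamma_{ij}$ be this polynomial for the comparison at their lowest common ancestor, signed to be positive on the branch toward $i$. Put $\gamma_{ii}=0$.

Under either hypothesis, $t_i(x)=y\ne t_j(x)$ implies that $x$ reaches leaf $i$. Hence $\gamma_{ij}(x)>0$. ∎

### Proof of Lemma 6.3

The product $\prod_i(y-t_i(x))$ lies in the span of $P_1,\dots,P_r$. If $P(x,y)=0$, every $P_i$ vanishes at $(x,y)$, and so does the product. This proves the first claim.

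Let $G\ge1$ be an integer bounding all $|\gamma_{ij}|$ on the input space, and put $\kappa=2k^2G$. Define

$$w_i(x,y)=\prod_{l\ne i}\big(1+\kappa(y-t_l(x))^2\big),\qquad Q^*(x,y,y')=\sum_{i,j}\gamma_{ij}(x)w_i(x,y)w_j(x,y').$$

This is an integer polynomial of degree at most $4k$. It changes sign when $y$ and $y'$ are exchanged.

Let $(x,y)$ be an example, and let $y'\ne y$ be the value of some term at $x$. Up to a positive factor, $Q^*(x,y,y')$ equals

$$\sum_{i,j}\frac{\gamma_{ij}(x)}{\big(1+\kappa(y-t_i(x))^2\big)\big(1+\kappa(y'-t_j(x))^2\big)}.$$

There is at least one pair with $t_i(x)=y$ and $t_j(x)=y'$, and each such pair contributes at least $1$. All other pairs together contribute at most $k^2G/\kappa=1/2$ in absolute value. So $Q^*(x,y,y')$ is a positive integer, and $Q^*$ is feasible. ∎

### Proof of Theorem 6.4

For every example $(x,y)$ we have $y\in R(x)$. By Step 2, $y$ is the only candidate that meets the condition in Step 3. So the rule is consistent.

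There are $\mathrm{poly}(d)$ monomials in each step. By Cramer's rule, the basis in Step 1 can be computed with coefficients of $\mathrm{poly}(d+B)$ bits. The coefficient of $y^{2k}$ in $P$ is a positive constant, because the span contains a polynomial monic of degree $k$ in $y$. By Cauchy's root bound, the members of $R(x)$ have $\mathrm{poly}(d+B)$ bits.

Jeřábek [11, Theorem 4.1] proves the following for each fixed degree. A uniform family of constant-depth, polynomial-size threshold circuits maps a polynomial with Gaussian rational coefficients, and a precision $t$ in unary, to a list containing a point within $2^{-t}$ of every complex root. Apply this to $P(x,\cdot)$ with $t=2$, round the real parts, and keep the exact roots. This computes $R(x)$.

The linear program therefore has $\mathrm{poly}(d)$ variables and entries of $\mathrm{poly}(d+B)$ bits. It is feasible by Lemma 6.3. In polynomial time we can find a solution with $\mathrm{poly}(d+B)$ bits, by solving the equations that define a minimal face. This bound does not depend on the number of inequalities.

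The remaining operations of the rule are iterated addition, constantly many rounds of multiplication, division and comparison, and selection from a list. These also have uniform constant-depth threshold circuits [11, Section 2]. Hard-wire $P$ and $Q$, and unfold the circuit into a tree. Since its depth is constant, its size remains polynomial.

A threshold gate becomes `if` $\theta\le e_1+\dots+e_r$ `then 1 else 0`, and a negation becomes $1+(-1)\cdot e$. The input range is fixed, so each input bit is computed by a case distinction with constantly many cases. Finally, a sum weighted by signed powers of two assembles the output from its two's-complement bits. ∎

### Proof of Theorem 6.5

Maass and Turán [16] learn any halfspace over $\{-M,\dots,M\}^r$ from counterexamples, using halfspace hypotheses, in total time $\mathrm{poly}(r,\log M)$.

Run their learner on the vectors of monomials in $(x,y,y')$ of degree at most $4k$. Its target is the halfspace $Q^*>0$ from Lemma 6.3, constructed for all examples of the target program. In each round, compute $P$ from the examples received so far. Propose the rule of Step 3, with the learner's current hypothesis in place of $Q>0$.

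Let $(x,y)$ be a counterexample. If $y\notin R(x)$, the space in Step 1 loses a dimension. This happens at most $\mathrm{poly}(d)$ times.

If $y\in R(x)$, one of two things has happened:

- The hypothesis rejects $(x,y,y')$ for some $y'\in R(x)\setminus\{y\}$.
- It accepts all these triples, but the rule selects some $\hat y\ne y$. Then it also accepts $(x,\hat y,y)$.

Either triple is a counterexample for the halfspace learner.

All candidates are values of the target's terms, so all features have $\mathrm{poly}(d+s)$ bits. Start with $M=2$, and restart the halfspace learner with $M$ squared whenever a feature exceeds it. The total number of rounds and the total time are polynomial. ∎

### Proof of Theorem 6.6

The program $\max(t_0,t_1)$ has two leaves and one comparison. The first statement follows from Lemma 6.2 and Theorem 6.4. The second follows from Corollary 5.9, since STUN solvers return flat programs. ∎
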